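# Opacity-Enforcing Supervisors for Fading Secrets: Memory, Critical Exponents and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study supervisory control of partially observed discrete-event systems in which a secret revealed after a delay of $k$ observations costs $C(k)$. The intruder knows the supervisor and shares its observations, and the supervisor minimizes the worst-case total cost. Xie, Yin and Li solved this problem for costs that reach zero after finitely many steps. We ask what happens when secrets fade but never expire, that is, when $C$ is positive and non-increasing.

First, we determine exactly when finite-state supervisors achieve a finite cost on every system that admits one: $C$ must be either summable or not $O(k^{-p})$ for any $p>0$. Within each of these two regimes, the existence of a finite-cost supervisor is decidable and independent of $C$. Between them, it depends sharply on the decay rate. For all integers $a,b\ge1$, we construct a system that has finite cost for $C(k)=(k+1)^{-p}$ exactly when $p$ is at least the root in $(0,1)$ of $x^b=(1-x)^a$.

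Second, for every summable $C$ with $C(k+1)/C(k)\to1$, we show that no algorithm computes even the first decision of an optimal supervisor. For $C(k)=\lambda^k$ with rational $\lambda\in(0,1)$, we show how to compute near-optimal finite-state supervisors whenever the optimum is finite.

**Index Terms**—Opacity, Supervisory Control, Discrete Event Systems, Optimal Control, Undecidability.

## I. Introduction

An observer of a discrete-event system (DES) can use later observations to learn about earlier states. A secret that is well hidden when it occurs may therefore be revealed long afterwards. *Infinite-step opacity* forbids every such revelation [2], [3]. When a system is not opaque, a supervisor can restrict its behavior; see [4]–[6] and the overview [7].

Revelations cannot always be prevented. Xie, Yin and Li [1] proposed to charge a cost $C(k)$ for each secret instant revealed with delay $k$, and to minimize the worst-case total. Their algorithm decides whether a finite cost is achievable and synthesizes an optimal finite-state supervisor. It requires $C$ to reach zero, so that old instants can be forgotten.

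Many secrets have no expiry date. An old location record is less sensitive than a new one, but it is not worthless. This raises a question: *how does the rate at which secrets fade affect what a supervisor can achieve, and how much it must remember?* We answer it in the model of [1], for positive non-increasing real costs. Our contributions are as follows.

- We characterize the cost functions for which finite-state supervisors suffice to achieve a finite cost (Theorem 2). The answer is not monotone in the decay rate. Finite memory suffices for costs of order $2^{-k}$, $1/k^2$ or $1/\log k$, but not for $1/k$ or $1/\sqrt k$.

- We show that each system has a critical exponent for power-law costs, and that these exponents are dense in $(0,1)$ and can be irrational (Theorem 1). For example, one finite system admits a finite cost for $(k+1)^{-p}$ if and only if $p\ge(\sqrt5-1)/2$.

- We prove that optimal synthesis is algorithmically impossible for every summable $C$ with $C(k+1)/C(k)\to1$, although finiteness of the optimum is decidable (Theorem 3). For geometric costs with a rational ratio, we give an approximate synthesis algorithm (Theorem 4).

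The closest earlier work is [1]. Revelation times were also studied, for verification, in [8]. General discounting functions were introduced into temporal logic in [9], where an averaging operator leads to undecidability. That logic does not accumulate costs along a run.

Several of our tools have precedents. Lemma 3 is an application of the boundedness technique of Colcombet and Löding [10] and Bojańczyk [11]. Nested blocks are familiar from distance and max-plus automata; the asymptotic exponents of the latter are rational [12]. Testing an inequality by a complementary sum is an idea from weighted timed games [13]. Cutting loops by Dickson's lemma is used for request-response games in [14].

Section II fixes the model and Section III formulates the problems. Section IV translates them into games with tokens. Section V treats finiteness of the cost, Section VI treats optimality, and Section VII concludes.

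## II. Preliminary

### A. System Model

A system is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function. It has observable events $\Sigma_o$, controllable events $\Sigma_c$ and secret states $X_S$. No relation between $\Sigma_o$ and $\Sigma_c$ is assumed. Let $P:\Sigma^*\to\Sigma_o^*$ be the natural projection.

A control decision is a set $\gamma$ with $\Sigma\setminus\Sigma_c\subseteq\gamma\subseteq\Sigma$. A supervisor $S$ maps observations to control decisions. The closed-loop language $\mathcal L(S/G)$ consists of the strings of $G$ in which every event is enabled when it occurs. A supervisor is *finite-state* if a finite automaton reading the observation outputs its decisions.

For $q\subseteq X$, let $UR_\gamma(q)$ be the set of states reachable from $q$ by strings in $(\gamma\setminus\Sigma_o)^*$. Let $NX_\sigma(q)$ be the set of $\sigma$-successors of $q$.

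### B. Secret and Intruder

The intruder knows $G$ and $S$ and observes $\Sigma_o$. For $\alpha\in P(\mathcal L(S/G))$, write $\alpha_i$ for its prefix of length $i$. For $i\le t\le|\alpha|$, the delayed state estimate is
$$\hat X(\alpha_i\mid\alpha_t)=\{\delta(x_0,s): ss'\in\mathcal L(S/G),\ P(s)=\alpha_i,\ P(ss')=\alpha_t\}.$$
Instant $i$ is *revealed at time $t$* if $t\ge i$ is the least index with $\hat X(\alpha_i\mid\alpha_t)\subseteq X_S$.

### C. Games on Finite Graphs

We use two classical facts.

1. In a reachability, safety or Büchi game on a finite graph, one player has a positional winning strategy, which can be computed. A target that can be forced can be forced within as many rounds as there are non-target positions [15].
2. In a game on a finite graph with an $\omega$-regular winning condition, one player has a finite-state winning strategy, which can be computed [16].

## III. Control Problems for Fading Secrets

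Throughout, a *cost function* is a non-increasing map $C:\mathbb N\to(0,\infty)$. As in [1], the cost of an observation is the sum of $C(t-i)$ over all instants $i$ revealed along it, where $t$ is the time at which $i$ is revealed. The cost of a supervisor is the supremum over its closed-loop observations. Let $\mathrm{Opt}_C(G)$ be the infimum over supervisors.

For each horizon there are finitely many ways to choose the decisions. By König's lemma, $\mathrm{Opt}_C(G)$ is therefore attained and is the increasing limit of the finite-horizon optima.

**Problem 1** (Finite-Cost Control). Decide whether $\mathrm{Opt}_C(G)<\infty$. If so, find a supervisor of finite cost.

**Problem 2** (Optimal Control). Given that $\mathrm{Opt}_C(G)<\infty$, find a supervisor of that cost.

The formulation in [1] also asks for maximal permissiveness. Our impossibility result holds without this requirement.

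Put $C_p(k)=(k+1)^{-p}$ for $p\ge0$. Thus $C_0$ counts revealed instants. The *critical exponent* of $G$ is
$$p^*(G)=\inf\{p\ge0:\mathrm{Opt}_{C_p}(G)<\infty\},\qquad \inf\emptyset=\infty.$$

**Definition 1.** A cost function $C$ is

- *fast* if $\sum_kC(k)<\infty$;
- *slow* if $C(k)$ is not $O(k^{-p})$ for any $p>0$;
- *intermediate* otherwise.

A fast cost function is $O(1/k)$, so the three regimes are disjoint. The power law $C_p$ is intermediate exactly when $0<p\le1$.

## IV. Tokens and Their Flow

### A. Notion of Token Game

We represent each instant by a token. The arena is a bipartite structure in the style of [1], [5], but the ages of the tokens are not part of its state.

**Definition 2.** A *token game* has a finite set $Y$ of positions, an initial position $y_0$, and a finite set $Q$ of classes. Each position has a finite nonempty set of actions, and each action has a finite nonempty set of edges. An edge $e$ has a target position $y_e$ and a map
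$$f_e:Q\cup\{*\}\to Q\cup\{\bot\}.$$

In round $t=0,1,\dots$, the supervisor picks an action at the current position, and the environment picks one of its edges $e$. Token $t$ is born with class $*$. Every token then changes class according to $f_e$, and play moves to $y_e$. If token $i$ is sent to $\bot$, it is *revealed*: it leaves the game and costs $C(t-i)$.

A round that reveals at least one token is a *leak*. The cost of a supervisor strategy is the supremum of the costs of the finite plays consistent with it. We write $N=|Q|$, and we use the notation $\mathrm{Opt}_C$ for games as well.

### B. Equivalence with Supervisory Control

Call a system and a token game *equivalent* if the following holds for every $C$ and every $B<\infty$: a supervisor of cost at most $B$ exists if and only if a strategy of cost at most $B$ exists, and likewise for finite-state supervisors and strategies.

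**Proposition 1.** From a system with $n$ states, one can compute an equivalent token game with $2^n$ classes. From a token game, one can compute an equivalent system.

*Proof.* *From systems to games.* The positions are the nonempty subsets of $X$, together with a sink at which nothing is ever revealed. Put $y_0=\{x_0\}$ and $Q=2^X$. The actions at $y$ are the control decisions $\gamma$. There is an edge $e$ for each $\sigma\in\gamma\cap\Sigma_o$ such that $y_e=NX_\sigma(UR_\gamma(y))$ is nonempty. Its map is
$$f_e(q)=\begin{cases}\bot&q=\emptyset,\\ NX_\sigma(UR_\gamma(q))&q\ne\emptyset,\end{cases}\qquad f_e(*)=f_e\big(UR_\gamma(y)\setminus X_S\big).$$
Each action also has an edge to the sink, whose map is defined in the same way with $X$ in place of $NX_\sigma(UR_\gamma(q))$.

Consider a surviving token $i$ at the start of round $t>i$. By induction, its class is the set of states reached, just after the $t$-th observable event, by closed-loop strings that have projection $\alpha_t$ and visit a non-secret state during instant $i$. This set is empty exactly when $\hat X(\alpha_i\mid\alpha_t)\subseteq X_S$. The rule for $*$ handles $t=i$. Hence token $i$ is revealed in round $t$ exactly when instant $i$ is revealed at time $t$.

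*From games to systems.* Give all actions and edges distinct names. Actions $\theta$ become controllable unobservable events. Edges $e$ and a new event $z$ are uncontrollable and observable. A new event $u$ is uncontrollable and unobservable.

Below, $\theta$ is an action at $y$, $e$ is an edge of $\theta$, $q\in Q$, and $r\in Q\cup\{\bot\}$. The transitions are
$$\begin{aligned}
&\mathsf{main}(y,q)\xrightarrow{u}\mathsf{new}(y,q),\\
&\mathsf{main}(y,r)\xrightarrow{\theta}(\theta,*)\xrightarrow{e}\mathsf{main}(y_e,f_e(*)),\\
&\mathsf{new}(y,q),\ \mathsf{old}(y,q)\xrightarrow{\theta}(\theta,q),\\
&(\theta,q)\xrightarrow{e}\mathsf{old}(y_e,f_e(q))\quad\text{if }f_e(q)\ne\bot,\\
&\mathsf{main}(y,r),\ \mathsf{bad}\xrightarrow{z}\mathsf{bad},\\
&(\theta,*),\ (\theta,q),\ \mathsf{good}\xrightarrow{z}\mathsf{good}.
\end{aligned}$$
The initial state $x_0$ has the same outgoing transitions as $\mathsf{main}(y_0,\bot)$. The non-secret states are $x_0$, $\mathsf{good}$ and the states $\mathsf{new}(y,q)$.

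An observation without $z$ is a play that uses enabled actions. Instant $0$ is never revealed. A string is non-secret during instant $i+1$ only if it executes $u$ then, which is possible exactly when token $i$ survives round $i$. Such a string follows the class of token $i$ and is blocked exactly when that token is revealed. So instant $i+1$ is revealed at time $t+1$ exactly when token $i$ is revealed in round $t$.

Suppose the supervisor disables all actions after such an observation. Then the continuation $z^k$ reveals $k$ instants with delay zero, so the cost is infinite. If some action is enabled, every surviving string can continue to $\mathsf{good}$, and $z^k$ reveals nothing.

Thus a supervisor of finite cost is a strategy that offers a nonempty set of actions in each round. Keeping any one of these actions does not increase the cost. All the translations preserve finite memory. ∎

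**Remark 1** (Registers). We describe games using finitely many *registers*, each holding a set of tokens. An edge may insert the newborn token into registers, clear registers, or copy one register to another. It may also reveal a register, which in our constructions always ends the game by moving to a sink. This is a token game in which the class of a token is the set of registers containing it.

**Example 1.** Suppose every token enters a single register, which the environment may reveal at any time. Then $\mathrm{Opt}_C=\sum_kC(k)$. There is at most one leak, but the number of revealed tokens is unbounded.

## V. Solving the Finite-Cost Problem

### A. Fast Cost Functions

**Lemma 1.** If an infinite play has a leak in every $T$ consecutive rounds, then its cost is infinite.

*Proof.* A window of $(N+1)T$ rounds contains at least $N+1$ leaks. The tokens present at its start occupy at most $N$ classes, and tokens in one class are revealed together. They account for at most $N$ of these leaks. So some token is born and revealed inside the window, at a cost of at least $C((N+1)T)>0$. Now sum over disjoint windows. ∎

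**Proposition 2.** Let $C$ be fast. Then $\mathrm{Opt}_C<\infty$ if and only if some strategy has a bounded number of leaks. This is decidable, and when it holds, a finite-state strategy of finite cost can be computed.

*Proof.* Tokens have distinct ages, so one leak costs at most $\sum_kC(k)$. A bounded number of leaks therefore gives a finite cost.

Add the set of occupied classes to the position. The resulting arena has $T=|Y|2^N$ positions and determines which edges are leaks. Consider the Büchi game in which the environment wants infinitely many leaks.

If the supervisor wins, fix a positional winning strategy. No reachable cycle contains a leak, so every play has at most $T$ leaks. If the environment wins, fix a positional winning strategy for it. Every reachable cycle contains a leak, so there is a leak in every $T$ consecutive rounds. Lemma 1 then gives $\mathrm{Opt}_C=\infty$. ∎

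### B. Finite-State Supervisors and Slow Cost Functions

The next result shows that, as far as finiteness is concerned, finite-state strategies cannot distinguish between non-summable costs.

**Lemma 2.** Suppose a finite-state strategy has infinite $C_0$-cost. Then there are edge sequences $\pi_1,\pi_2,\pi_3$, with $\pi_2$ nonempty, such that for every $k\ge1$ the play $\pi_1\pi_2^k\pi_3$ is consistent with the strategy and reveals the first token born in each copy of $\pi_2$. Consequently, the strategy has infinite cost for every non-summable $C$.

*Proof.* Let $m$ be the number of pairs consisting of a position and a memory state. Take a consistent finite play that reveals more than $m2^N$ tokens. Let $F_i$ be the set of classes $q$ such that a token in $q$ at the start of round $i$ would be revealed during the rest of this play.

By the pigeonhole principle, there are revealed tokens $i<j$ such that rounds $i$ and $j$ start with the same position and memory state, and $F_i=F_j=F$. Split the play into $\pi_1\pi_2\pi_3$ at the starts of these two rounds.

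The segment $\pi_2$ either reveals its first token or sends it into $F$. It does the same to every token that starts in $F$. The segment $\pi_3$ reveals every token that starts in $F$. This proves the first assertion.

The play $\pi_1\pi_2^k\pi_3$ costs at least $\sum_{l=1}^kC(l|\pi_2|+|\pi_3|)$. This diverges when $C$ is non-increasing and non-summable. ∎

**Lemma 3.** It is decidable whether $\mathrm{Opt}_{C_0}<\infty$. If so, a finite-state strategy of finite $C_0$-cost can be computed.

*Proof.* We use the method of [10], [11]. At the start of round $t$, let the supervisor also announce a set $D_t\subseteq Q$. The supervisor wins if

(a) $f_{e_t}(D_t)\subseteq D_{t+1}$ for every $t$, where $e_t$ is the edge of round $t$; and

(b) all but finitely many tokens have their class in $D_t$ at the start of some round $t$.

This condition is definable in monadic second-order logic, so it is $\omega$-regular.

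Suppose a strategy has $C_0$-cost $B<\infty$. Let it announce the classes that no consistent continuation would reveal. Then (a) holds. At any time, at most $B$ tokens have been revealed, and each class outside $D_t$ holds at most $B$ tokens. So there are at most $(N+1)B$ exceptions in (b), and the supervisor wins.

Conversely, if the supervisor wins, take a finite-state winning strategy. Suppose its $C_0$-cost is infinite, and apply Lemma 2. By (b) for the play $\pi_1\pi_2^\omega$, the first token of some copy of $\pi_2$ enters an announced class within a prefix $\pi_1\pi_2^k$. By (a), no consistent continuation reveals this token. But $\pi_3$ reveals it, which is a contradiction. ∎

**Lemma 4.** If $\mathrm{Opt}_{C_0}=\infty$ and $\mathrm{Opt}_C<\infty$, then $C(k)=O(k^{-1/(N+1)})$.

*Proof.* Fix $m\ge1$, and let the environment's target be to reveal $m$ tokens. It suffices to record the position, the number of revealed tokens, and the number of tokens in each class, with all numbers capped at $m$. This reachability game has at most $T_m=|Y|(m+1)^{N+1}$ positions.

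Since $\mathrm{Opt}_{C_0}=\infty$, the supervisor cannot avoid the target. So the environment can force it within $T_m$ rounds. Hence $mC(T_m)\le\mathrm{Opt}_C$ for every $m$, and monotonicity of $C$ gives the bound. ∎

### C. Intermediate Cost Functions

For integers $a,b\ge1$, let $p_{a,b}$ be the unique root in $(0,1)$ of $x^b=(1-x)^a$. We construct a game $\mathcal T_{a,b}$ with this critical exponent.

Its registers are $R_1,\dots,R_{a+1}$, a *timer* $W$ and a *ledger* $L$. Play proceeds in cycles. Each cycle consists of a building stage, an acceptance round and $b-1$ refill stages.

*Building stage.* Each round of this stage is a $0$-block. For $1\le i\le a+1$, an $i$-block is a nonempty sequence of consecutive $(i-1)$-blocks. In each round, the environment picks $h\in\{0,\dots,a+1\}$ and closes the current blocks of levels at most $h$. The newborn token enters $R_1,\dots,R_{\min(h,a)+1}$. Thus $R_i$ holds the last token of each closed $(i-1)$-block of the current $i$-block.

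If $h=0$, building continues. If $h\ge1$, the supervisor has the following options in the next round.

- It may reveal $R_i$ for some $i$ with $2\le i\le h$.
- It may *accept* the $1$-block just closed. This round is then the acceptance round.
- If $h\le a$, it may *pass*. Then $R_1,\dots,R_h$ are cleared, and this round is the next building round.

*Acceptance round.* Set $W:=R_1$, clear all the $R_i$, and insert the newborn token into $L$.

*Refill stage.* Every newborn token enters $R_1$. The environment chooses the last round of the stage. At the end of that round, set $W:=R_1$ and clear $R_1$.

There are two further options. In any round after the first acceptance, the supervisor may instead reveal $W$. In any round in which the supervisor reveals nothing, the environment may reveal $L$. Every revelation ends the game.

The idea is that a timer with $m$ tokens becomes cheap to reveal after about $m^{1/p}$ rounds. This gives the environment a deadline, which the refills extend to about $m^{1/p^b}$. If its $1$-blocks have length $m$, the environment needs about $m^{1/(1-p)^a}$ rounds to complete a building stage while keeping every $R_i$ expensive. The threshold is where these exponents meet.

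**Theorem 1.** For all integers $a,b\ge1$, there is a system $G_{a,b}$ such that, for every $p\ge0$,
$$\mathrm{Opt}_{C_p}(G_{a,b})<\infty\iff p\ge p_{a,b}.$$
No finite-state supervisor for $G_{a,b}$ has finite cost for any non-summable $C$.

*Proof.* By Proposition 1, it suffices to analyze $\mathcal T_{a,b}$. The *weight* of a register in a round is the cost of revealing it in that round.

*Finite cost for $p\ge p_{a,b}$.* By monotonicity, we may take $p=p_{a,b}$. Put $B=1+1/(1-p)\ge2$. The supervisor uses the first applicable rule below.

1. If it may reveal a register of weight at most $B$, it does so.
2. It accepts a just-closed $1$-block if this is the first cycle, or if the block is at most half as long as the previously accepted block.
3. Otherwise it passes or lets the stage continue.

We must check that it is never told to pass after an $(a+1)$-block. This is clear in the first cycle. In a later cycle, let $m$ be the length of the previously accepted block.

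A timer with $n$ tokens has weight less than $nd^{-p}$ in the $d$-th round after it is set. By Rule 1, a completed stage that starts with this timer has fewer than $(n/B)^{1/p}$ rounds. Apply this to the $b-1$ refill stages and then to the building stage. The $(a+1)$-block has length less than
$$(m/B)^{1/p^b}\le(m/2)^{1/p^b}.\tag{1}$$

Suppose that neither Rule 1 nor Rule 2 applies during this block or in the round after it. Then all its $1$-blocks are longer than $m/2$.

Consider one of its $i$-blocks, with $i\ge2$, made of $n$ sub-blocks each longer than $g$. In the round after it closes, the weight of $R_i$ exceeds $B$. That weight is at most
$$1+\sum_{l=1}^{n-1}(lg)^{-p}\le1+\frac{g^{-p}n^{1-p}}{1-p}.$$
Hence $n^{1-p}>g^p$, and the $i$-block is longer than $ng>g^{1/(1-p)}$. By induction on $i$, the $(a+1)$-block is longer than $(m/2)^{1/(1-p)^a}$. Since $(1-p)^a=p^b$, this contradicts (1). So the strategy is well defined.

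A revelation by the supervisor costs at most $B$. It remains to bound the ledger. Let $m_1,\dots,m_J$ be the lengths accepted so far. Rule 2 gives $m_j\ge2^{J-j}$. For $j<J$, the $j$-th token of $L$ was born before the next accepted block, so its age is at least $2^{J-j-1}$. The weight of $L$ is therefore at most $1+\sum_{l\ge0}2^{-lp}<\infty$.

*Infinite cost for $p<p_{a,b}$.* We may assume $p>0$. Since $(1-p)^{-a}<p^{-b}$, we can choose
$$s>1/(1-p),\qquad 1<r<1/p,\qquad s^a<r^b.$$
For a large integer $m$, the environment plays as follows.

- Every $1$-block has length $g_1=m$.
- Every $(i+1)$-block consists of $\lceil g_i^{s-1}\rceil$ blocks of level $i$. Its length $g_{i+1}$ lies between $g_i^s$ and $2g_i^s$.
- The $j$-th refill stage of each cycle has $\lceil m^{r^j}\rceil$ rounds.

A building stage then has $O(m^{s^a})=O(m^{r^b})$ rounds.

Whenever the supervisor may reveal $R_{i+1}$, its weight is at least
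$$g_i^{s-1}(g_{i+1}+1)^{-p}=\Omega\big(g_i^{\,s(1-p)-1}\big).$$
After an acceptance and $j$ refills, where $0\le j<b$, the timer holds at least $m^{r^j}$ tokens. Their ages remain $O(m^{r^{j+1}})$ until the timer is replaced. Its weight is therefore $\Omega(m^{r^j(1-rp)})$.

Both lower bounds tend to infinity with $m$. So for any given $B$, the environment can make every revelation by the supervisor cost more than $B$. If the supervisor never reveals anything, acceptances occur at bounded intervals. Since $p<1$, the weight of $L$ then tends to infinity, and the environment reveals $L$ once it exceeds $B$. Thus $\mathrm{Opt}_{C_p}=\infty$.

In particular, $\mathrm{Opt}_{C_0}=\infty$. The assertion about finite-state supervisors now follows from Lemma 2. ∎

**Example 2.** We have $p_{1,1}=1/2$ and $p_{1,2}=(\sqrt5-1)/2\approx0.618$. For $G_{1,2}$, no supervisor has finite $C_{0.61}$-cost. Some supervisor has finite $C_{0.62}$-cost, but it needs infinite memory.

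The map $x\mapsto\ln x/\ln(1-x)$ is a homeomorphism from $(0,1)$ onto $(0,\infty)$, and it sends $p_{a,b}$ to $a/b$. Hence the numbers $p_{a,b}$ are dense in $(0,1)$.

### D. The Classification

**Theorem 2.** Let $C$ be positive and non-increasing.

(i) If $C$ is fast, then $\mathrm{Opt}_C(G)<\infty$ if and only if some supervisor bounds the number of *times at which* a revelation occurs.

(ii) If $C$ is slow, then $\mathrm{Opt}_C(G)<\infty$ if and only if some supervisor bounds the number of *instants that are* revealed.

(iii) In cases (i) and (ii), Problem 1 is decidable, and a finite-state solution can be computed whenever a solution exists.

(iv) If $C$ is intermediate, then some system has a supervisor of finite cost but no finite-state supervisor of finite cost.

*Proof.* In the first construction of Proposition 1, leaks are the times at which a revelation occurs, and tokens are instants. Proposition 2 gives (i) and the fast case of (iii).

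Since $C\le C(0)\,C_0$, a finite $C_0$-cost implies a finite $C$-cost. For slow $C$, Lemma 4 shows that $\mathrm{Opt}_C<\infty$ implies $\mathrm{Opt}_{C_0}<\infty$. This proves (ii), and Lemma 3 completes (iii).

If $C$ is intermediate, then $C=O(C_p)$ for some $p>0$. Choose $a,b$ with $p_{a,b}\le p$. By Theorem 1, the system $G_{a,b}$ proves (iv). ∎

**Corollary 1.** The critical exponent of a system with $n$ states lies in
$$\{0\}\cup\left[\tfrac1{2^n+1},\,1\right]\cup\{\infty\}.$$

*Proof.* If $\mathrm{Opt}_{C_p}$ is finite for some $p$, then by monotonicity and Theorem 2(i) it is finite for every $p>1$. If $\mathrm{Opt}_{C_0}$ is finite, the exponent is $0$. Otherwise, Lemma 4 gives the lower bound. ∎

**Corollary 2.** There is a computable intermediate cost function $C$ for which it is undecidable whether $\mathrm{Opt}_C(G)<\infty$.

*Proof.* Take a computable increasing sequence of positive rationals $\xi_k$ with a non-computable limit $\xi<1$, for instance one obtained by enumerating the halting set. Put $C(k)=(k+1)^{-\xi_k}$. Then $C\ge C_\xi$, and $C=O(C_p)$ for every $p<\xi$.

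Each $p_{a,b}$ is algebraic, so it differs from $\xi$. By Theorem 1, $\mathrm{Opt}_C(G_{a,b})<\infty$ exactly when $p_{a,b}<\xi$. Since the $p_{a,b}$ are dense, a decision procedure would let us compute $\xi$. ∎

## VI. The Optimal Synthesis Problem

### A. Impossibility of Exact Synthesis

For fast costs, finiteness is decided by a Büchi game. Optimality is much harder. The next theorem applies, in particular, to every $C_p$ with $p>1$.

**Theorem 3.** Fix a summable cost function $C$ with $C(k+1)/C(k)\to1$, and put $\beta=\sum_{k\ge0}C(2k)$. Even for systems with $\mathrm{Opt}_C(G)<\infty$,

(i) it is undecidable whether $\mathrm{Opt}_C(G)\le\beta$; and

(ii) no algorithm outputs the initial decision of an optimal supervisor.

For example, $C(k)=1/((k+1)(k+3))$ gives $\beta=1/2$.

*Proof.* We reduce from the halting problem for two-counter machines started with zero counters [17]. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if not, or halts. Given a machine $\mathcal M$, we construct a game $\mathcal T_{\mathcal M}$.

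*Steps and tests.* Step $j$ consists of rounds $2j$ and $2j+1$. Both players make their choices in its first round. Registers now hold sets of steps, and the class of a token also records the parity of its round.

For sets $A,A'$ of earlier steps, the *test* $[A>A']$ in step $t$ does the following in round $2t+1$. It reveals token $2j$ for each $j\in A$, reveals token $2j+1$ for each $j\le t$ with $j\notin A'$, and ends the game. Put
$$w_t(A)=\sum_{j\in A}C(2(t-j)),\qquad w'_t(A)=\sum_{j\in A}C(2(t-j)+1),\qquad \rho_t=\sum_{k>t}C(2k).$$
The test costs
$$\beta-\rho_t+w'_t(A)-w_t(A').\tag{2}$$
Since $w'_t\le w_t$, it costs less than $\beta$ whenever $w_t(A)\le w_t(A')$. Tests are the only revelations in the game, so $\mathrm{Opt}_C\le\sum_kC(k)<\infty$.

*The game.* There are three phases.

In Phase 1, the environment spends as many steps as it likes and inserts any of them into two registers $I$ and $J$.

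In Phase 2, it first inserts a run of consecutive steps into a register $U$, which serves as a unit. It then executes the instructions of $\mathcal M$, choosing the outcome of each zero test itself.

An increment or decrement of counter $i$ begins with a run of steps whose length the environment chooses. This run becomes the content of a register $V$, and it is added to $K_i^+$ for an increment or to $K_i^-$ for a decrement. Every instruction ends with two further steps. The first becomes the content of a register $M$ and is added to $F$. The second is added to $F'$.

After each instruction, the environment makes the following *claims*.

| Instruction just executed | Claims |
|---|---|
| increment or decrement | $[V\cup M>U]$ and $[U\cup M>V]$ |
| decrement of counter $i$, in addition | $[K_i^+\cup F>K_i^-]$ |
| zero branch for counter $i$ | $[K_i^-\cup F>K_i^+]$ |
| halt | $[U>F\cup F']$ |

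In the next step, the supervisor may *challenge* one of these claims. This freezes the registers and starts Phase 3, which consists of idle steps.

In every step of Phases 2 and 3, the supervisor may instead *stop*. After the halt instruction, it must challenge or stop.

- If the supervisor stops, the environment performs either the test $[I>J]$ or the test of the challenged claim, if there is one.
- If the supervisor does not stop, the environment may perform the test $[J>I]$.

The role of $I$ and $J$ is to tell the supervisor, in advance, a time at which it can have a claim evaluated.

*If $\mathcal M$ does not halt, then $\mathrm{Opt}_C\le\beta$.* Let $t^*$ be the first step after Phase 1 with $w_{t^*}(I)\le w_{t^*}(J)$. It is determined when Phase 1 ends.

If there is no such step, the supervisor never stops, and challenges only when obliged to. The only possible test is then $[J>I]$, which costs less than $\beta$.

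Otherwise, put $w=w_{t^*}$. The supervisor stops in step $t^*$. Before that, it challenges the first claim $[A>A']$ with $w(A)\le w(A')$. By (2), every test available to the environment costs less than $\beta$. This strategy is well defined unless the environment reaches the halt instruction and all its claims satisfy $w(A)>w(A')$. Suppose that this happens.

Let $\varphi=w(F)$ for the final content of $F$. Each step in $F$ is followed by a step in $F'$, so $w(F')\ge\varphi$. The last claim therefore gives
$$w(U)>2\varphi.$$
Each increment or decrement satisfies $|w(V)-w(U)|<w(M)$. Let $c_i$ be the current number of increments minus decrements of counter $i$. The successive contents of $M$ are distinct steps of $F$, so after every instruction
$$|w(K_i^+)-w(K_i^-)-c_i\,w(U)|\le\varphi.$$

After a decrement, the claim gives $c_iw(U)>-2\varphi>-w(U)$, so $c_i\ge0$. Thus the counters are never negative. After a zero branch, the claim gives $c_iw(U)<2\varphi<w(U)$, so $c_i=0$. Every branch was therefore chosen correctly, and $\mathcal M$ halts. This is a contradiction.

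*If $\mathcal M$ halts, then $\mathrm{Opt}_C>\beta$.* Suppose $\mathcal M$ executes $h$ instructions, including the halt. The environment simulates it correctly, using $2h+1$ steps for $U$ and for each $V$. Let Phase 2 start in step $s$, and let the full simulation take $n$ steps.

Every claim $[A>A']$ satisfies $|A|>|A'|$. Since $C(k+1)/C(k)\to1$,
$$\frac{w'_{s+d}(A)}{C(2d)}\to|A|\qquad\text{and}\qquad\frac{w_{s+d}(A')}{C(2d)}\to|A'|\qquad(d\to\infty).$$
Choose $d_0>n$ such that $w'_{s+d}(A)>w_{s+d}(A')$ for every claim and every $d\ge d_0$.

Choose $g\ge2$ with $2C(2g)<C(2d_0+3)$. In Phase 1, the environment sets $I=\{s-1\}$ and $J=\{s-g-1,s-g\}$. Then $w'_{s+d}(I)>w_{s+d}(J)$ for $0\le d<d_0$. Since $|J|>|I|$, there is also $d_1\ge d_0$ with $w'_{s+d_1}(J)>w_{s+d_1}(I)$.

The environment responds as follows.

- If the supervisor stops in step $s+d$ with $d<d_0$, it performs $[I>J]$.
- If the supervisor stops with $d_0\le d\le d_1$, a claim has been challenged, and it performs that test.
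- Otherwise, it performs $[J>I]$ in step $s+d_1$.

There are finitely many cases. In each, the difference $w'_t(A)-w_t(A')$ in (2) is positive and independent of $s$. Let $\eta$ be the least of these differences, and choose $s>g$ with $\rho_s<\eta$. Every strategy then costs at least $\beta-\rho_s+\eta>\beta$. With Proposition 1, this proves (i).

*Proof of (ii).* The machines that halt with output $0$ and those that halt with output $1$ are recursively inseparable. Given $\mathcal M$, construct for $i\in\{0,1\}$ a machine $\mathcal M_i$ that halts exactly when $\mathcal M$ halts with output $i$.

Consider the game in which the supervisor first chooses $i$, in a round whose token is never revealed, and $\mathcal T_{\mathcal M_i}$ is then played. Convert it to a system by Proposition 1.

If $\mathcal M$ outputs $i$, then enabling action $i$ costs more than $\beta$, whereas enabling only action $1-i$ permits a cost of at most $\beta$. Enabling neither has infinite cost. So every optimal supervisor initially enables exactly the action $1-i$. An algorithm as in (ii) would separate the two sets. ∎

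### B. Approximate Synthesis for Geometric Costs

For geometric costs, the youngest tokens of a leak account for almost all of its cost. This allows approximate synthesis.

**Theorem 4.** Let $C(k)=\lambda^k$ with rational $\lambda\in(0,1)$. Given $G$ with $\mathrm{Opt}_C(G)<\infty$ and a rational $\varepsilon>0$, one can compute a finite-state supervisor of cost at most $\mathrm{Opt}_C(G)+\varepsilon$.

*Proof.* We work in the token game. We first show that strategies with a bounded number of leaks approach the optimum.

Fix $K\ge1$. Let the *reduced cost* of a leak be the cost of its $K$ youngest tokens, or of all of them if there are fewer. If the $K$-th youngest has age $k$, the remaining tokens cost at most $\lambda^k/(1-\lambda)$, while the reduced cost is at least $K\lambda^k$. Hence
$$\text{reduced cost}\le\text{cost}\le\Big(1+\tfrac1{K(1-\lambda)}\Big)\cdot\text{reduced cost}.\tag{3}$$

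A *configuration* consists of a position and the ages and classes of the tokens present. For each class, list its $K$ smallest ages, padding with $\infty$. Write $s'\preceq s$ if the positions agree and every entry for $s'$ is at least the corresponding entry for $s$. Applying the same edge to both configurations preserves $\preceq$. The reduced cost of that edge is no larger from $s'$, and the edge leaks from $s'$ only if it leaks from $s$.

There is a $T$ such that every play $s_0,\dots,s_T$, from any configuration, has $s_j\preceq s_i$ for some $i<j$. To see this, start with no tokens and consider an infinite play. The pigeonhole principle and Dickson's lemma give $i<j$ with $s_j\preceq s_i$ such that the first $i$ edges and the first $j$ edges induce the same map $Q\to Q\cup\{\bot\}$. König's lemma bounds $j$ uniformly. Any initial tokens would be in the same classes at times $i$ and $j$, and older at time $j$, so adding them preserves the comparison.

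Let $\Phi(s)$ be the infimum of the reduced cost from $s$ over strategies with a bounded number of leaks. We claim that, if $\Phi(s)>0$, the environment can force a first leak within $T$ rounds whose reduced cost $c$ and resulting configuration $s'$ satisfy
$$c+\Phi(s')\ge\Phi(s).$$

Otherwise, the supervisor has a strategy for $T$ rounds under which every first leak satisfies $c+\Phi(s')<\Phi(s)$. It can follow this strategy on a virtual play, keeping the real configuration $\preceq$ the virtual one. Whenever the virtual play reaches $s_j\preceq s_i$ without a leak, the supervisor cuts it back to length $i$. When the virtual play leaks, the supervisor continues it with a strategy from $s'$ that has boundedly many leaks and keeps the total reduced cost below $\Phi(s)$. Only finitely many virtual plays end in a first leak. So the combined strategy has boundedly many leaks and reduced cost less than $\Phi(s)$. This contradiction proves the claim.

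Let the environment apply the claim repeatedly against an optimal strategy. By Lemma 1, this cannot go on forever. The play therefore reaches a configuration with $\Phi=0$, and so $\Phi\le\mathrm{Opt}_C$ at the initial configuration. Letting $K\to\infty$ in (3) shows that strategies with boundedly many leaks approach $\mathrm{Opt}_C$.

For integers $R$ and $D$, now allow at most $R$ leaks and charge only delays below $D$. It suffices to record the position, the occupied classes, the classes of the last $D$ tokens, the number of leaks and the cost so far. These take finitely many values. The value $v_{R,D}$ is thus computable by solving finitely many safety games. When it is finite, we obtain a finite-state strategy whose true cost is at most
$$v_{R,D}+R\lambda^D/(1-\lambda).$$
By the preceding paragraph, the infimum of these upper bounds is $\mathrm{Opt}_C$. The finite-horizon optima are computable lower bounds that converge to $\mathrm{Opt}_C$. Enumerate both families until an upper and a lower bound differ by at most $\varepsilon$, and output the corresponding supervisor. ∎

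## VII. Conclusion

In this paper, we studied secret-revelation costs that are positive and non-increasing. Finite-state supervisors suffice for finite cost exactly when the cost function is fast or slow. In the intermediate regime, infinite memory can be necessary, and finite systems have critical exponents that are dense in $(0,1)$. For summable costs with $C(k+1)/C(k)\to1$, optimal synthesis is impossible, while geometric costs with a rational ratio admit approximate synthesis.

Three questions remain open. We do not know whether finiteness is decidable for a fixed power law with $0<p\le1$, whether every finite critical exponent is algebraic, or whether the optimum can be approximated for a power law with $p>1$.
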